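# On Admissibility of Rao-Blackwell Estimators in Adaptive Cluster Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Horvitz-Thompson (HT) and Hansen-Hurwitz (HH) estimators of adaptive cluster sampling can be improved by Rao-Blackwellization. We ask whether the results are admissible among all design-unbiased estimators. The initial sample is a simple random sample of $n$ of the $N$ cells of a grid, at least $3\times3$, and zero is a possible value that triggers no further sampling. The Rao-Blackwellized HT estimator is admissible if and only if $n\le2$, $n\ge N-1$, or zero is the only such value. The Rao-Blackwellized HH estimator is inadmissible whenever $3\le n\le N-2$. In the inadmissible cases, for nonnegative values on large square grids, we construct two unbiased competitors that are never worse. The first, for large $n\le N/2$, has exponentially smaller variance at a particular population, where we also give lower bounds. The second, at a fixed sampling fraction, removes a small but fixed share of the variance for almost all populations of independent values from a nondegenerate distribution with finite variance.

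**Keywords:** graph sampling, admissibility, sufficiency, edge units

## 1 Introduction

There is in general no best unbiased estimator of a finite-population total (Godambe, 1955), which has made admissibility the usual minimal requirement. Godambe and Joshi (1965) establish it for the HT estimator among all unbiased estimators, under designs that do not depend on the survey values.

Adaptive cluster sampling (ACS) does depend on them: whenever an observed value exceeds a threshold, the neighbouring units are observed as well. Thompson (1990) introduces the design, gives unbiased estimators of HT and HH form, and improves both by conditioning on the minimal sufficient statistic. Salehi (1999) and Félix-Medina (2000) derive explicit expressions for these Rao-Blackwell estimators. Dryver and Thompson (2005) obtain simpler ones by conditioning on sufficient statistics that are not minimal. No further conditioning can improve on Thompson's Rao-Blackwell estimators, and we know of no earlier unbiased estimator that dominates either.

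Zhang and Oguz-Alper (2020) represent ACS as bipartite incidence graph sampling (BIGS). García-Segador and Zhang (2024) study admissibility in BIGS and link it to sufficiency. As an application of their Theorem 1, they conclude that Rao-Blackwellizing Thompson's HT estimator makes it admissible among unbiased zero-invariant estimators. Their framework, however, lets the incidence graph and the values vary separately, whereas in ACS the values determine the graph.

We determine exactly when this estimator is admissible on grids with a simple random initial sample. It is inadmissible whenever $3\le n\le N-2$ and some nonzero value fails to exceed the threshold. Its HH counterpart is inadmissible for these $n$ even without the latter condition. For nonnegative values on large square grids, the variance can then be reduced exponentially at a particular population, or by a fixed share at almost all random populations, without being increased anywhere.

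Section 2 describes the design and the estimators. Section 3 gives the classification, followed by the results on the size of the gain. Section 4 summarizes and states what remains open. Proofs are collected in Appendix A.

## 2 Basic concepts

Let $U$ be a known $r\times r'$ grid of $N=rr'$ units, $r,r'\ge3$, in which two units are neighbours if they share a side. A *population* is a vector $y\in Y^U$, where $Y\subseteq\mathbb R$ is the set of possible values. Write $y(A)$ and $\bar y_A$ for the total and mean over $A\subseteq U$. The target is $\theta=y(U)$.

A fixed threshold divides $Y$ into the *high* values $Y_1$, which exceed it, and the *low* values $Y_0$. We assume throughout that $0\in Y_0$ and $Y_1\neq\emptyset$. A *network* is a connected component of the set of high units. Its *edge units* are the low units adjacent to it.

Unless stated otherwise, the initial sample $s$ is a simple random sample of $n$ units without replacement, with indicators $I_u=1(u\in s)$. It *hits* $A$ if $s\cap A\ne\emptyset$, which has probability $\pi_A$. The final sample $\Omega_s$ consists of $s$, the networks it hits, and their edge units.

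**Definition 1.** An *estimator* is a function $e(s;y)$ that is unchanged when $y$ is altered outside $\Omega_s$. Let $D$ be the class of estimators with $\mathrm E(e)=\theta$ for every population. We call $e'\in D$ *never worse* than $e\in D$ if $\mathrm V(e')\le\mathrm V(e)$ for every population. If no such $e'$ has strictly smaller variance at any population, $e$ is *admissible*.

Thompson's estimators are
$$
t_{HT}=\sum_{\text{networks }A\text{ hit}}\frac{y(A)}{\pi_A}+\sum_{u\in s\text{ low}}\frac{y_u}{\pi_{\{u\}}},\qquad t_{HH}=\frac Nn\sum_{u\in s}w_u ,
$$
where $w_u$ is the mean of the network containing $u$ if $u$ is high, and $w_u=y_u$ otherwise. We study their Rao-Blackwell versions
$$
e_{HT}=\mathrm E(t_{HT}\mid\Omega_s),\qquad e_{HH}=\mathrm E(t_{HH}\mid\Omega_s).
$$

García-Segador and Zhang (2024) call an estimator zero-invariant if discarding zero-valued study units leaves it unchanged. On a known grid, $s$ and the observed nonzero units with their values determine $\Omega_s$, so every estimator can be computed from them. The competitors constructed below also vanish when only zeros are observed. They are thus zero-invariant in the same sense as $e_{HT}$.

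Our constructions alter an estimator only on samples of the following kind.

**Definition 2.** A *configuration* $\mathcal C$ consists of:

- disjoint connected sets $A_1,\dots,A_q$, no two adjacent, together with the set $\partial$ of other units adjacent to them, and $W=\partial\cup\bigcup_iA_i$;
- a set $T\subseteq U\setminus W$;
- a set $R\subseteq U\setminus(W\cup T)$ of *enclosed units*, all of whose neighbours lie in $\partial$;
- prescribed values on $W\cup T$, high on each $A_i$ and low on $\partial\cup T$.

A population *fits* $\mathcal C$ if it has the prescribed values. Let $\mathcal S_{\mathcal C}$ be the set of samples that hit every $A_i$ and satisfy $T\subseteq s\subseteq W\cup T\cup R$.

The values of enclosed units are unrestricted. Put $a_i=|A_i|$, $b=|\partial|$ and $K=|R|$. For $s\in\mathcal S_{\mathcal C}$ put
$$
L=s\cap R,\qquad \ell=|L|,\qquad m=|s\cap W|=n-|T|-\ell .
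$$
Consider a uniform $m$-subset of $W$ conditioned to hit every $A_i$. Let $\rho_u(m)$ be the probability that it contains $u$, and let $g(m)=\sum_{u\in\partial}\rho_u(m)$ be its expected number of edge units.

**Lemma 1.** *Whether both $s\in\mathcal S_{\mathcal C}$ and $y$ fits $\mathcal C$ can be decided from the observed data. When both hold,*
$$
\frac nN e_{HT}=y(L)+y(T)+\frac nN\sum_i\frac{y(A_i)}{\pi_{A_i}}+\sum_{u\in\partial}y_u\rho_u(m),
$$
$$
\frac nN e_{HH}=y(L)+y(T)+\sum_{u\in W}y_u\rho_u(m).
$$

Either estimator therefore has the form
$$
\frac nN\,e=y(L)+\varphi(\ell), \tag{1}
$$
with $\varphi$ determined by $\mathcal C$. Suppose all units of the $A_i$ have value $h$ and all units of $\partial$ have value $v$. Then
$$
\varphi(\ell)=\text{an affine function of }\ell+\gamma\, g(m),\qquad \gamma=\begin{cases}v&\text{for }e_{HT},\\ v-h&\text{for }e_{HH}.\end{cases} \tag{2}
$$

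## 3 Admissibility in the class of unbiased estimators

Below, $e$ stands for $e_{HT}$ or $e_{HH}$. We first ask whether $e$ can be improved, and then by how much.

### 3.1 Given any grid

Fix a configuration, and let $\mathcal S'\subseteq\mathcal S_{\mathcal C}$ consist of the samples whose $\ell$ lies in a given set. Primes on $\mathrm E$, $\mathrm V$ and $\mathrm{Cov}$ denote conditioning on $\mathcal S'$. Assume $\tau^2=\mathrm V'(\ell)>0$, and decompose $\varphi$ by least squares:
$$
\varphi(\ell)=\alpha-\mu\ell+\zeta(\ell),\qquad \mathrm E'(\zeta)=\mathrm E'(\ell\zeta)=0,\qquad \sigma^2=\mathrm E'(\zeta^2). \tag{3}
$$
The residual $\zeta$ only adds noise. Removing it is an instance of the orthogonality argument in Proposition 5 of García-Segador and Zhang (2024).

**Proposition 1.** *Subtract $(N/n)\zeta(\ell)$ from $e$ when $y$ fits $\mathcal C$ and $s\in\mathcal S'$. The result is in $D$. Its variance is smaller by $\Pr(\mathcal S')(N/n)^2\sigma^2$ at every population that fits $\mathcal C$, and is unchanged elsewhere.*

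**Example 1.** Take $n=3$ and the following configuration, with $T=\emptyset$, $h$ high, $v$ low, and enclosed units marked by stars:
$$
\begin{array}{|c|c|c|}\hline *&v&*\\ \hline v&h&v\\ \hline v&h&v\\ \hline\end{array}
$$
Of the 84 samples, 49 hit the network. They divide as follows.

| $\ell$ | Number of samples | $g(m)$ | $d$ |
|---|---|---|---|
| 0 | 25 | $9/5$ | $1/25$ |
| 1 | 22 | $10/11$ | $-1/11$ |
| 2 | 2 | $0$ | $1/2$ |

Let $d=0$ for all other data. Then $d$ has mean zero and is uncorrelated with the indicators of both enclosed units. It is correlated with $e$ when $\gamma\ne0$, because $9/5-20/11=-1/55$. The estimator $e+(30\gamma/397)d$ reduces the variance by $3\gamma^2/61138$, whatever the starred values are.

In the opposite direction, an estimator without such curvature is admissible. The next lemma adapts the induction and product-prior arguments of Godambe and Joshi (1965); see also Aronow and Lopatto (2026, Proposition 4).

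**Lemma 2.** *Let $e_0\in D$ under any initial design. For a population $y$, let $W$ be the union of all its networks and their edge units. Suppose that for each $y$ there are constants $\alpha$ and $c_u$, and $\mu$ in the convex hull of $Y_0$, such that*
$$
e_0(s;y')=\alpha+\sum_{u\in s\setminus W}c_u(y'_u-\mu)
$$
*whenever $s$ hits every network of $y$, and $y'$ equals $y$ on $W$ and is low elsewhere. Then $e_0$ is admissible.*

**Theorem 1.** *On any grid with $r,r'\ge3$:*

*i) $e_{HT}$ is admissible if and only if $Y_0=\{0\}$ or $n\in\{1,2,N-1,N\}$;*

*ii) $e_{HH}$ is inadmissible whenever $3\le n\le N-2$;*

*iii) if the initial sample is instead a Poisson sample with positive inclusion probabilities, $e_{HT}$ is always admissible.*

For counts and $3\le n\le N-2$, part (i) says that $e_{HT}$ is admissible if a single individual triggers further sampling, and inadmissible if two or more are required.

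### 3.2 Given a large grid

The gain in Example 1 is minute. However, it holds for all values of the enclosed units, so it can pay for a much larger change that is harmful only with very small probability.

By (1) and (3), the conditional mean of $(n/N)e$ given $\ell$ contains the term $(\bar y_R-\mu)\ell$. We estimate this slope and remove it when the estimate is clearly positive. The preliminary test resembles Hodges' superefficient estimator (Le Cam, 1953). Unbiasedness is preserved by averaging over subsamples, as in Mickey (1959) and Sanguiao-Sande and Zhang (2021).

Fix an integer $k\ge1$ and numbers $B,\kappa>0$. For $J\subseteq R$, let $\tilde y_J$ be the mean of $\min(y_u,B)$ over $J$, and put
$$
\Delta_J=(\tilde y_J-\mu)\,1(\tilde y_J-\mu\ge\kappa).
$$
Suppose $\ell\ge k$ on $\mathcal S'$, and let $\bar\Delta$ be the average of $\Delta_J$ over the $k$-subsets of $L$. When $y$ fits $\mathcal C$ and $s\in\mathcal S'$, set
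$$
e^+=e-\frac Nn\big\{\zeta(\ell)+(\ell-\mathrm E'\ell)\bar\Delta\big\}. \tag{4}
$$
Otherwise set $e^+=e$.

**Lemma 3.** *Let $Y\subseteq[0,\infty)$ and $\eta=2\exp\{-k\kappa^2/(32B^2)\}$. Suppose that*
$$
K\ge2k,\qquad \eta\le1/2,\qquad \sigma^2\ge\eta B^2\tau^2 . \tag{5}
$$
*Then $e^+\in D$ is never worse than $e$. If $y$ fits $\mathcal C$ and $\tilde y_R-\mu\ge2\kappa$, then*
$$
\mathrm V(e)-\mathrm V(e^+)\ge\tfrac15\Pr(\mathcal S')(N/n)^2\tau^2(\tilde y_R-\mu)^2 .
$$

Condition (5) allows $\sigma^2$ to be exponentially small in $k$, while the resulting gain is of the order of $\tau^2$.

**Theorem 2.** *Let $Y\subseteq[0,\infty)$, with $Y_0\ne\{0\}$ if $e=e_{HT}$. There are $c>0$ and $n_0$, depending only on $Y_0$ and $Y_1$, with the following property. For every square grid and $n_0\le n\le N/2$, there are an estimator $e^+\in D$ that is never worse than $e$ and a population $y^*$ at which*
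$$
\mathrm V(e)\ge cN^2/n\qquad\text{and}\qquad \mathrm V(e^+)\le N^2\exp(-cn).
$$

At this population, the exponential order cannot be improved for $n\le N/10$, and some restriction on the values is necessary. The second bound below sends one value to infinity, a device also used by García-Segador and Zhang (2024) for their Theorem 2.

**Proposition 2.** *Let $y^*$ be the population constructed for Theorem 2, and let $e'\in D$ be never worse than $e$.*

*i) If $n_0\le n\le N/10$, then $\mathrm V(e')\ge N^2\exp(-Cn)$ at $y^*$, where $C$ depends only on $Y_0$ and $Y_1$.*

*ii) If the value set is enlarged to $\mathbb R$, then $\mathrm V(e')\ge\{1-o(1)\}\mathrm V(e)$ at $y^*$ as $n\to\infty$, uniformly in $e'$ and $N\ge2n$.*

The population $y^*$ is special. Our last result shows that a single estimator gains a fixed share of the variance at typical populations.

**Theorem 3.** *Let $Y\subseteq[0,\infty)$. For each square grid and each $n$ there is an estimator $e^+\in D$, never worse than $e$, such that the following holds. Let $N\to\infty$ and $n/N\to f\in(0,1)$. Let the $y_u$ be drawn independently from a distribution $\nu$ on $Y$ with finite variance and $0<\nu(Y_1)<1$. If $e=e_{HT}$, assume also $\nu(Y_0\setminus\{0\})>0$. Then there is $\delta=\delta(\nu,f)>0$ such that the design variances satisfy*
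$$
\mathrm V(e^+)\le(1-\delta)\,\mathrm V(e)
$$
*with probability tending to one over the draw of the population.*

The estimator does not depend on $\nu$. Its unbiasedness, and the guarantee that it is never worse, hold exactly for every population.

## 4 Concluding remarks

Table 1 summarizes the classification. Sufficiency does not ensure admissibility in ACS, and by Theorem 3 the shortfall need not vanish in large samples. The cause is the fixed initial sample size. It makes the number of initial units in the observed clusters vary with the number outside them, and the Rao-Blackwell weights depend nonlinearly on that number. Under Poisson sampling this dependence is absent.

**Table 1.** Admissibility in $D$ with a simple random initial sample, $3\le n\le N-2$.

| Low values | $e_{HT}$ | $e_{HH}$ |
|---|---|---|
| Zero only | Admissible | Inadmissible |
| Zero and others | Inadmissible | Inadmissible |

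The constants $c$ and $\delta$ given by our proofs are small, and the grids required are very large, so we do not propose (4) for field use. Finding the largest possible $\delta$, and a simple dominating estimator with an appreciable gain, are open problems. We have also not settled the admissibility of $e_{HH}$ for $n=2$ or $n=N-1$.

## Appendix A. Proofs

Positive constants $c$ and $C$ may change from line to line. We use the inequality of Hoeffding (1963): the mean of $k$ draws, with or without replacement, from numbers in $[0,B]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-2kt^2/B^2)$.

**Proof of Lemma 1.** If $y$ fits $\mathcal C$, each $A_i$ is a network. A high enclosed unit is a network of size one whose edge units already lie in $\partial$. Hence $\Omega_s=W\cup T\cup L$ for $s\in\mathcal S_{\mathcal C}$. All prescribed values are then observed, which proves the first assertion.

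Let $s'$ give the same final sample. It lies in $W\cup T\cup L$ and must hit each $A_i$. It must also contain $T\cup L$, because any unit added adaptively from $s'$ lies in $W$. Conversely, every such $s'$ gives this final sample. Thus, given $\Omega_s$, the set $s\cap W$ is a uniform $m$-subset of $W$ conditioned to hit every $A_i$. The formulas follow, using for $e_{HH}$ that $\rho_u(m)$ is constant on each $A_i$. ∎

**Proof of Proposition 1.** The new rule is an estimator by Lemma 1, and is unbiased because $\mathrm E'(\zeta)=0$. Since the conditional mean on $\mathcal S'$ is preserved, the variance changes by $\Pr(\mathcal S')$ times the change in $\mathrm V'$.

Put $Q=y(L)-\mu\ell$, so that $(n/N)e=\alpha+Q+\zeta$. Given $\mathcal S'$ and $\ell$, the set $L$ is a uniform $\ell$-subset of $R$. Hence $\mathrm E'(Q\mid\ell)=(\bar y_R-\mu)\ell$, and (3) gives $\mathrm{Cov}'(Q,\zeta)=0$. Therefore
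$$
(n/N)^2\,\mathrm V'(e)=\mathrm V'(Q)+\sigma^2, \tag{6}
$$
and the modification removes the last term. ∎

**Proof of Lemma 2.** Let $e_0+d\in D$ be never worse than $e_0$. We show that $d(s;y)=0$ for all possible $s$, by induction on the number of networks of $y$.

If $s$ misses a network, none of its units is observed. Setting their values to zero gives the same data from a population with fewer networks, so $d(s;y)=0$.

Now let $y'$ range over the populations that equal $y$ on $W$ and are low elsewhere. They all have the same networks, so $d(s;y')$ vanishes unless $s$ hits every network. Since $\mathrm E(d)=0$, at each such $y'$ we have
$$
0\ge\mathrm V(e_0+d)-\mathrm V(e_0)=\mathrm E(d^2)+2\sum_{u\notin W}c_u(y_u'-\mu)\,\mathrm E(dI_u). \tag{7}
$$
A unit $u\notin W$ is observed only if it is in $s$. Hence $\mathrm E(dI_u)=-\mathrm E\{d(1-I_u)\}$ does not depend on $y'_u$.

If $\mu\in Y_0$, use a second induction on the number of $u\notin W$ with $y'_u\ne\mu$. For such a unit, replacing $y'_u$ by $\mu$ shows that $\mathrm E(dI_u)=0$. The sum in (7) vanishes, and so $d=0$.

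If $\mu\notin Y_0$, there are low values on both sides of $\mu$. Draw the $y'_u$, $u\notin W$, independently from finitely supported distributions on $Y_0$ with mean $\mu$ and positive mass at $y_u$. The sum in (7) then averages to zero. Thus $\mathrm E(d^2)=0$ throughout the support, which contains $y$. ∎

**Proof of Theorem 1.** *Admissibility.* We verify the hypothesis of Lemma 2. Apply Lemma 1 with all the networks of $y$, with $T=s\setminus W$ and with $R=\emptyset$. On samples that hit every network,
$$
e_{HT}=\text{constant}+\frac Nn\{y'(s\setminus W)+\bar y_\partial\, g(m)\},\qquad m=n-|s\setminus W|,
$$
where the last term is zero if $\partial=\emptyset$. We may take $\mu=0$ if $Y_0=\{0\}$, if $\partial=\emptyset$, or if $m$ has at most one possible value.

For $n\in\{1,2,N-1,N\}$, two cases remain:

- $n=2$ and there is one network. Then $m\in\{1,2\}$, with $g(1)=0$ and $0\le g(2)\le1$.
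- $n=N-1$. Then $m\in\{|W|-1,|W|\}$, with $g(|W|)=b$ and $b-1\le g(|W|-1)\le b$.

In both cases $g$ is affine on the range of $m$, with slope in $[0,1]$. Take $\mu$ to be this slope times $\bar y_\partial$. It lies in the convex hull of $Y_0$ because $0\in Y_0$.

Under Poisson sampling, $s\cap W$ is independent of $s\setminus W$. The contribution of $W$ to $e_{HT}$ is therefore constant on samples that hit every network. Lemma 2 applies with $\mu=0$ and $c_u=1/\pi_{\{u\}}$, which proves (iii).

*Inadmissibility.* Let $3\le n\le N-2$. Choose $h\in Y_1$ and $v\in Y_0$, with $v\ne0$ for $e_{HT}$, so that $\gamma\ne0$ in (2). Take $R=\{(1,1),(1,3)\}$, where $(i,j)$ denotes row $i$ and column $j$. By Proposition 1 with $\mathcal S'=\mathcal S_{\mathcal C}$, it suffices to find a configuration in which $\ell=0,1,2$ all occur and the corresponding second difference of $g$ is nonzero.

If $r'=3$, use the network $\{(2,2),(3,2)\}$. If $r'\ge4$ and $n\ge4$, add the network $\{(2,4)\}$. In either case $R$ is enclosed. Let $j\in\{0,1\}$ be the number of networks of size one. Among the $m$-subsets of $W$ that hit every network, $2\binom b{m-j-1}$ contain one unit of the pair and $\binom b{m-j-2}$ contain both. Thus
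$$
g(m)=m-j-\frac{2b+2}{2b+3+j-m},\qquad j+1\le m\le|W|,
$$
which is strictly concave. Take for $T$ any $\max(n-|W|,0)$ units outside $W\cup R$, with value zero. This is possible because $n\le N-2$. Then $m=\min(n,|W|)-\ell$ lies in the displayed range for $\ell=0,1,2$.

If $r'\ge4$ and $n=3$, use $T=\emptyset$ and the single network $\{(2,2),(3,2),(3,3),(3,4),(2,4)\}$. Counting subsets gives
$$
g(1)=0,\qquad g(2)=\frac b{b+2},\qquad g(3)=\frac{2b(b+1)}{b^2+3b+4}.
$$
The second difference is $-4b/\{(b+2)(b^2+3b+4)\}\ne0$. ∎

**Proof of Lemma 3.** Let $y$ fit $\mathcal C$. Given $s\in\mathcal S'$, draw a uniform $k$-subset $J$ of $L$. Then $J$ is uniform among the $k$-subsets of $R$ and independent of $\ell$. Since $\bar\Delta=\mathrm E'(\Delta_J\mid s)$, the correction in (4) has mean zero, and $e^+\in D$.

With $Q$ as in (6), we have $(n/N)e^+=\alpha+Q-(\ell-\mathrm E'\ell)\bar\Delta$ and
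$$
\mathrm E'(Q\mid J,\ell)=y(J)+(\ell-k)\bar y_{R\setminus J}-\mu\ell .
$$
It follows that
$$
\mathrm{Cov}'\{Q,(\ell-\mathrm E'\ell)\bar\Delta\}=\tau^2\,\mathrm E\{\Delta_J(\bar y_{R\setminus J}-\mu)\}.
$$
By Jensen's inequality, $\mathrm V'\{(\ell-\mathrm E'\ell)\bar\Delta\}\le\tau^2\mathrm E(\Delta_J^2)$. Together with (6), this gives
$$
(n/N)^2\{\mathrm V'(e^+)-\mathrm V'(e)\}\le-\sigma^2+\tau^2\mathrm E(\Gamma_J),\qquad \Gamma_J=\Delta_J\{\Delta_J-2(\bar y_{R\setminus J}-\mu)\}. \tag{8}
$$

Call $J$ *good* if $|\tilde y_J-\tilde y_R|\le\kappa/8$. By Hoeffding's inequality this fails with probability at most $\eta$. For good $J$, the condition $K\ge2k$ gives
$$
\bar y_{R\setminus J}\ge\tilde y_{R\setminus J}\ge\tilde y_J-\kappa/4 .
$$
As $\Delta_J$ is either zero or at least $\kappa$, we obtain $\Gamma_J\le-\Delta_J^2/2$.

For any $J$ with $\Delta_J\neq0$, nonnegativity of $y$ gives $\Gamma_J\le(\tilde y_J-\mu)(\tilde y_J+\mu)\le B^2$. By (5), the right side of (8) is therefore at most
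$$
-\tfrac12\tau^2\,\mathrm E\{\Delta_J^2\,1(J\text{ good})\}\le0 .
$$
If $\tilde y_R-\mu\ge2\kappa$, every good $J$ has $\Delta_J\ge\frac{15}{16}(\tilde y_R-\mu)$. The stated gain follows from $\frac14(\frac{15}{16})^2>\frac15$. ∎

**Proof of Theorem 2.** Fix $h\in Y_1$ and $v\in Y_0$, with $v>0$ for $e_{HT}$. Put
$$
B=h,\qquad \kappa=\frac{h-v}{20},\qquad k=\lceil n/64\rceil,\qquad \varepsilon=\frac{\kappa^2}{7\cdot2048\,h^2}<\frac1{100}.
$$
Limits are taken as $n\to\infty$, uniformly in $N=r^2\ge2n$.

*The configuration.* Let $A_1$ be the first $\lfloor\varepsilon r\rfloor$ rows. Let $R$ consist of the units $(4i,4j)$ with $r/2\le4i\le r-2$ and $4\le4j\le r-2$. Let $\partial$ consist of the neighbours of $R$ and the row following $A_1$. Let $A_2$ contain all remaining units, and let $T=\emptyset$.

The $3\times3$ blocks centred on $R$ are separated by rows and columns of $A_2$, and their corners belong to $A_2$. Hence $A_2$ is connected and $\partial$ is the set of edge units. Prescribe $h$ on $A_1\cup A_2$ and $v$ on $\partial$. With $M=|W|$,
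$$
\frac KN\to\frac1{32},\qquad \frac bN\to\frac18,\qquad \frac MN\to\frac{31}{32},\qquad \frac{a_1}N\to\varepsilon,
$$
and eventually $a_2\ge4N/5$ and $K\ge2k$.

Let $\mathcal S'$ be given by $k\le\ell\le n/2$. Each network is missed with exponentially small probability, and $|s\cap R|$ is hypergeometric with mean $nK/N$. Thus $\Pr(\mathcal S')\ge1-\exp(-cn)$ and $cn\le\tau^2\le n$.

*The curvature.* For $n/2\le m\le n$, let $\omega_1,\omega_2,\omega_{12}$ be the probabilities that a uniform $m$-subset of $W$ misses $A_1$, $A_2$, and both. Since $\omega_1=\prod_{j<m}\{1-a_1/(M-j)\}$ and $M-n\ge0.45N$, for large $n$ we have
$$
\exp(-3\varepsilon n)\le\omega_1\le\exp(-\varepsilon n/3),\qquad \omega_{12}\le\omega_2\le5^{-n/2}=o(\omega_1).
$$
By inclusion-exclusion,
$$
g(m)=mb\,\frac{M^{-1}-\omega_1(M-a_1)^{-1}-\omega_2(M-a_2)^{-1}+\omega_{12}b^{-1}}{1-\omega_1-\omega_2+\omega_{12}}.
$$
Therefore, uniformly in $m$,
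$$
\xi(m):=\frac{mb}M-g(m)=\{1+o(1)\}\frac{a_1b}{M(M-a_1)}\,m\,\omega_1 . \tag{9}
$$
In particular $\xi(m+1)/\xi(m)=1-a_1/(M-m)+o(1)$, so
$$
\xi(m+2)-2\xi(m+1)+\xi(m)=\xi(m)\Big\{\Big(\frac{a_1}{M-m}\Big)^2+o(1)\Big\}\ge cn\exp(-3\varepsilon n).
$$

By (2) and (3), the second differences of $\zeta$ are those of $-\gamma\xi$. For large $n$, we thus have $|\zeta|\ge\exp(-3\varepsilon n)$ at one of any three consecutive values of $\ell$. Choose the hypergeometric mode and its two neighbours, each of which has probability at least $c/\sqrt n$ given $\mathcal S'$. This yields $\sigma^2\ge n^{-1}\exp(-6\varepsilon n)$. Since $\eta\le2\exp(-7\varepsilon n)$, condition (5) holds for large $n$. By Lemma 3, $e^+$ is never worse than $e$.

*The gain.* By (9), $\xi$ tends uniformly to zero, and so do $\sigma^2$ and the least-squares slope of $\xi$. Hence
$$
\mu\to\tfrac4{31}v\quad\text{for }e_{HT},\qquad \mu\to h-\tfrac4{31}(h-v)\quad\text{for }e_{HH}.
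$$
In both cases $h-\mu\ge2\kappa$ eventually.

Let $y^*$ fit $\mathcal C$ and equal $h$ on $R$. Then $Q=(h-\mu)\ell$, and (6) gives $\mathrm V(e)\ge cN^2/n$. Also $\bar\Delta=h-\mu$, so $e^+$ is constant on $\mathcal S'$. Outside $\mathcal S'$ we have $|e^+-\theta|=|e-\theta|\le CN$. By unbiasedness, the constant is within $CN\exp(-cn)$ of $\theta$. Thus $\mathrm V(e^+)\le CN^2\exp(-cn)$, and the theorem follows on decreasing $c$. ∎

**Proof of Proposition 2.** Put $d=e'-e$.

(i) On populations without networks, both estimators equal $(N/n)y(s)$. The first step of the induction for Lemma 2, with $\mu=0$, shows that $d=0$ whenever $s$ contains only low units. At $y^*$, therefore, $e'=Nv$ whenever $s\subseteq\partial$. For large $n\le N/10$, this event has probability at least $\{(b-n)/N\}^n\ge50^{-n}$. Since $\theta-Nv\ge4N(h-v)/5$, the bound follows.

(ii) Fix $u\in R$, and vary $y_u$ with the other values as in $y^*$. The unit is observed only if selected. So $\mathrm E(dI_u)=-\mathrm E\{d(1-I_u)\}$ does not depend on $y_u$, and $e=(N/n)y_uI_u+e_1$ with $e_1$ bounded uniformly in $y_u$. Then
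$$
0\ge\mathrm E(d^2)+2\mathrm E(de)\ge2(N/n)\,y_u\,\mathrm E(dI_u)-\mathrm E(e_1^2).
$$
Letting $y_u\to\pm\infty$ gives $\mathrm E(dI_u)=0$.

Summing over $R$, with $\ell=|s\cap R|$, we get $\mathrm{Cov}(e',\ell)=\mathrm{Cov}(e,\ell)$ at $y^*$. Hence $\mathrm V(e')\ge\mathrm{Corr}(e,\ell)^2\,\mathrm V(e)$. On $\mathcal S'$ we have $(n/N)e=\alpha+(h-\mu)\ell+\zeta$, with $\sigma^2\to0$ and $\tau^2\ge cn$. The complement of $\mathcal S'$ has exponentially small probability, and $(n/N)e$ and $\ell$ are $O(n)$. The correlation therefore tends to one. ∎

**Proof of Theorem 3.** We proceed in six steps.

*Step 1: the estimator.* Associate a configuration $\mathcal C(s,y)$ with each sample and population as follows. Let $R$ contain the units all of whose neighbours are edge units of hit networks of size at least two. Let the $A_i$ be all hit networks, except those of size one contained in $R$. Put $T=s\setminus(W\cup R)$, and prescribe the observed values on $W\cup T$.

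If $y'$ fits this configuration and $s'\in\mathcal S_{\mathcal C}$, the networks hit by $s'$ are the $A_i$ and the high units of $s'\cap R$. Hence $\mathcal C(s',y')=\mathcal C$. For each $y$, the resulting sets $\mathcal S_{\mathcal C}$ therefore partition the samples.

Take $k=\lceil N^{0.9}\rceil$, $B=\log N$, $\kappa=1/\log N$ and $\mathcal S'=\{s\in\mathcal S_{\mathcal C}:\ell\ge k\}$. Apply (4) to every such configuration for which $\mathcal S'\ne\emptyset$, $\tau>0$ and (5) holds. The corrections have disjoint supports, so their effects on the variance add. By Lemma 3, the resulting $e^+\in D$ is never worse than $e$.

*Step 2: typical configurations.* In Steps 2 to 5, "typically" means with probability tending to one when both $y$ and $s$ are drawn. Put $p=\nu(Y_1)$, and let $\mu_0<\mu_1$ be the means of $\nu$ conditional on $Y_0$ and $Y_1$.

Any bounded number of the $I_u$ are asymptotically independent Bernoulli$(f)$ variables. Chebyshev's inequality thus gives a *local law of large numbers*. If uniformly bounded variables indexed by $u$ depend only on values and indicators within a fixed distance of $u$, their average differs by $o_P(1)$ from its expectation under Bernoulli$(f)$ sampling.

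Consider a $7\times7$ box with coordinates centred at its middle. Suppose its high units are exactly $\pm(1,1)$ and $\pm(2,1)$, and that $\pm(1,1)\in s$. Then it contains two hit networks of size two, and its centre lies in $R$. By the local law, typically
$$
K\ge cN,\qquad b\ge cN,\qquad \#\{i:a_i=2\}\ge cN. \tag{10}
$$

Let $P_x$ denote Bernoulli$(x)$ sampling of $W\cup R$, conditioned to hit every $A_i$. Under $P_x$, the counts $Z_i$ in the networks, $X$ in $\partial$ and $\ell$ in $R$ are independent, and $X$ and $\ell$ are binomial. Put $Z=\sum_iZ_i$ and $n'=n-|T|$. For every $x\in(0,1)$, conditioning $P_x$ on $Z+X+\ell=n'$ gives the uniform law on $\mathcal S_{\mathcal C}$. Each network is hit with unconditional probability at least $x$, so for any coefficients $c_u$,
$$
\mathrm V_x\Big(\sum_{u\in W\cup R} c_uI_u\Big)\le\sum_{u\in W\cup R} c_u^2. \tag{11}
$$

Write
$$
\psi_a(x)=\frac{ax}{1-(1-x)^a},\qquad G(x)=\mathrm E_x(Z+X)=\sum_i\psi_{a_i}(x)+bx ,
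$$
and define $x_0$ by $G(x_0)+Kx_0=n'$. We claim that $x_0=f+o_P(1)$.

If $s$ were a Bernoulli$(n/N)$ sample, then $s\cap(W\cup R)$ would have law $P_{n/N}$ given $y$ and $\mathcal C(s,y)$. By (11), its size would differ from $G(n/N)+Kn/N$ by more than $N^{0.9}$ with probability at most $N^{-0.8}$. Conditioning on $|s|=n$ multiplies probabilities by at most $C\sqrt N$. Since $G'\ge b\ge cN$, the claim follows.

The estimates below are uniform over configurations satisfying (10), for $x$ and $x_0$ in a compact subinterval of $(0,1)$. By Stirling's formula, each of $X$, $\ell$ and $X+\ell$ takes any integer value at distance $t\le3N^{0.9}$ from its mean with probability at least
$$
cN^{-1/2}\exp(-Ct^2/N). \tag{12}
$$
By (11), $Z$ is within $2\sqrt N$ of its mean with probability at least $3/4$. Hence (12) also holds for $Z+X$ and $Z+X+\ell$ when $t\le2N^{0.9}$.

*Step 3: the curvature.* With $z=1-x$, differentiation gives
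$$
\psi_a'=\frac{a(1-z^{a-1}\psi_a)}{1-z^a},\qquad
\psi_a''=\frac{a^2z^{a-2}(1-z)}{(1-z^a)^3}\sum_{j=1}^{a-1}(1-z^j)(1-z^{a-j}). \tag{13}
$$
Thus $0\le\psi_a'\le a/x$, $\psi_a''\ge0$ and $\psi_2''\ge1/2$. By (10), $cN\le G'\le CN$ and $G''\ge cN$. The function $bG^{-1}$ consequently has second derivative at most $-c/N$.

For an integer $m$ within $2N^{0.9}$ of $G(x_0)$, take $x=G^{-1}(m)$. Then $g(m)=\mathrm E_x(X\mid Z+X=m)$. The conditioning event has probability at least $cN^{-1/2}$ by (12), so Hoeffding's inequality for $X$ gives
$$
g(m)=bG^{-1}(m)+O(N^{2/3}).
$$
The second difference of $g$, centred at $\lfloor G(x_0)\rfloor$ with step $\lfloor N^{0.9}\rfloor$, is therefore at most $-cN^{0.8}$.

Condition on $s$ and on which units are high. The values on $W$ are then independent, with means $\mu_0$ on $\partial$ and $\mu_1$ on the networks. By Lemma 1, the corresponding second difference of $\varphi$ has variance $O(N)$. Its mean is that of $g$ multiplied by $\mu_0>0$ for $e_{HT}$, or by $\mu_0-\mu_1<0$ for $e_{HH}$.

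So typically $|\zeta|\ge1$ at one of the three points. By (12) under $P_{x_0}$, each of the three corresponding values of $\ell$ has probability at least $\exp(-CN^{0.8})$ given $\mathcal S'$. Hence $\sigma^2\ge\exp(-CN^{0.8})$. Since $\eta\le2\exp\{-N^{0.9}/(32\log^4N)\}$, condition (5) typically holds.

*Step 4: the slope.* By (12), $P_{x_0}(Z+X+\ell=n')\ge cN^{-1/2}$. Given $\mathcal S_{\mathcal C}$, the counts $X$ and $\ell$ are therefore within $N^{2/3}$ of $bx_0$ and $Kx_0$, except with probability smaller than any power of $N$. In particular, $\Pr(\mathcal S'\mid\mathcal S_{\mathcal C})\to1$, and passing to $\mathcal S'$ changes the first two moments of the counts by $o(1)$.

Put
$$
\lambda=\frac K{b+K},\qquad V_0=(b+K)x_0(1-x_0),\qquad V_*=\mathrm V(Z\mid\mathcal S_{\mathcal C}).
$$
Given $\mathcal S_{\mathcal C}$ and $Z$, the count $\ell$ is hypergeometric with mean $\lambda(n'-Z)$. Its conditional variance averages to $\lambda(1-\lambda)V_0+o(N)$. Thus
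$$
\tau^2=\lambda^2V_*+\lambda(1-\lambda)V_0+o(N)\ge cN,
$$
$$
\beta:=\frac{\mathrm{Cov}'(Z,m)}{\tau^2}=\frac{V_*}{\lambda V_*+(1-\lambda)V_0}+o(1). \tag{14}
$$

For $u\in W$ let $\beta_u=\mathrm{Cov}'(I_u,m)/\tau^2$. These coefficients sum to $\beta$ over the networks and to $1-\beta$ over $\partial$. By Lemma 1, $\mu=\sum y_u\beta_u$, summed over $\partial$ for $e_{HT}$ and over $W$ for $e_{HH}$. By (11) and (12), $\mathrm V'(\sum\beta_uI_u)\le C\sqrt N\sum\beta_u^2$. Consequently
$$
\sum\beta_u^2=\tau^{-2}\,\mathrm{Cov}'\Big(\sum\beta_uI_u,\,m\Big)\le CN^{-1/4}\Big(\sum\beta_u^2\Big)^{1/2},
$$
and $\sum\beta_u^2\to0$. Conditioning as in Step 3 gives
$$
\mu=\begin{cases}(1-\beta)\mu_0+o_P(1)&\text{for }e_{HT},\\ (1-\beta)\mu_0+\beta\mu_1+o_P(1)&\text{for }e_{HH}.\end{cases}
$$

By Step 1, conditioning on $s$ and $\mathcal C$ places no restriction on the values in $R$. Hence $\tilde y_R=(1-p)\mu_0+p\mu_1+o_P(1)$. For $e_{HT}$, since $\beta\ge-o(1)$ by (14), we conclude that typically
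$$
\tilde y_R-\mu\ge c. \tag{15}
$$

*Step 5: inequality (15) for $e_{HH}$.* It suffices to show that typically $\beta\le p-c$. Put
$$
V_1=\mathrm V_{x_0}(Z)=x_0(1-x_0)\sum_i\psi'_{a_i}(x_0),
$$
which has order $N$ by (10) and (11).

Under $P_{x_0}$, the standardized $Z$ is asymptotically normal. Indeed, replacing each $Z_i$ with $a_i>\log^2N$ by an unconditioned binomial changes the law by less than any power of $N$ in total variation. What remains is a sum of independent terms bounded by $\log^2N$, to which Lindeberg's theorem applies.

By the local limit theorem for the binomial $X+\ell$, conditioning on $\mathcal S_{\mathcal C}$ reweights the law of $Z$ in proportion to $\exp\{-(Z-\mathrm E_{x_0}Z)^2/(2V_0)\}+o(1)$, with a uniform error. Computing the second moment about $\mathrm E_{x_0}Z$ gives $V_*\le V_0V_1/(V_0+V_1)+o(N)$. The ratio in (14) increases with $V_*$, so
$$
\beta\le\frac{\sum_i\psi'_{a_i}(x_0)}{\sum_i\psi'_{a_i}(x_0)+b}+o(1).
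$$
By (13), $\psi_a'/a\to1$ as $a\to\infty$, uniformly near $f$. We may therefore replace $x_0$ by $f$, and it remains to show that typically
$$
(1-p)\sum_i\psi'_{a_i}(f)-pb\le-cN. \tag{16}
$$

For a unit $u$, let $a=a(u)$ be the size of the network it would belong to if it were high. This is independent of $y_u$. The left side of (16) equals $\sum_uF_u$, where
$$
F_u=\begin{cases}(1-p)\psi_a'(f)/a&\text{if }u\text{ is high and its network is hit},\\ -p&\text{if }u\text{ is low and adjacent to a hit network},\\ 0&\text{otherwise.}\end{cases}
$$
When $u$ is low, its adjacent networks have $a-1$ units in total. Under Bernoulli$(f)$ sampling, (13) thus gives
$$
\mathrm E(F_u\mid a)=-p(1-p)(1-f)^{a-1}\{\psi_a(f)-1\}.
$$
This is never positive. It is negative for $a=2$, an event whose probability is bounded away from zero.

For fixed $j$, replace $F_u$ by $1(u\text{ high})-p$ when $a(u)>j$. The modified variable depends only on units within distance $j$ of $u$. Under either design, its mean absolute difference from $F_u$ tends to zero as $j\to\infty$, uniformly in $u$ and large $N$, because $\psi_a'/a\to1$ and a set of $j$ units is missed with exponentially small probability. The local law now gives (16).

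*Step 6: conclusion.* We have shown that (5), (15), $\tau^2\ge cN$ and $\Pr(\mathcal S'\mid\mathcal S_{\mathcal C})\ge1/2$ typically all hold. By Markov's inequality, with probability tending to one over $y$, the configurations with these properties have total design probability at least $1/2$. Summing the gains in Lemma 3 gives $\mathrm V(e)-\mathrm V(e^+)\ge cN$.

It remains to bound $\mathrm V(e)$. The variance formula for simple random sampling gives $\mathrm V(t_{HH})\le C\sum w_u^2\le C\sum y_u^2$. For $t_{HT}$, the events of hitting disjoint sets are negatively correlated and the values are nonnegative. Summing over networks and single low units,
$$
\mathrm V(t_{HT})\le\sum_Ay(A)^2\,\frac{1-\pi_A}{\pi_A}\le\frac Nn\max_{a\ge1}\Big\{a\Big(1-\frac nN\Big)^a\Big\}\sum_uy_u^2\le C\sum_uy_u^2 .
$$
By the Rao-Blackwell theorem and the law of large numbers, $\mathrm V(e)\le CN$ with probability tending to one. Taking $\delta=c/C$ completes the proof. ∎
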